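\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Enc}{\mathrm{Enc}}
\newcommand{\Wrong}{\mathrm{Wrong}}
\newcommand{\Live}{\mathrm{Live}}
\newcommand{\TV}{\mathrm{TV}}

\title{How Much Secret Randomness Does Adaptive Data Analysis Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
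A mechanism for Adaptive Data Analysis (ADA) receives $n$ independent samples from an unknown distribution and must estimate the means of adaptively chosen queries. Randomized mechanisms can answer about $n^2$ queries, whereas Cohen, Kaplan, Mansour, Sapir, Stemmer and Tsfadia recently showed that deterministic ones fail after $O(n\log n)$. Their bound stops applying once the mechanism tosses a single fresh coin per query.

We extend their theorem to mechanisms with any number of \emph{public} coins, which the analyst sees after they are used, and we prove a matching positive result. With $b$ private bits in total and $r$ public bits per query, the number of queries that can be answered with constant accuracy over large domains is
\[
\Theta\Bigl(\min\bigl\{2^rH,\ n\sqrt H,\ n^2\bigr\}\Bigr),\qquad\text{where } H=n\log n+b .
\]
In particular, a mechanism with unlimited public coins and no private ones can answer $\tilde\Theta(n^{3/2})$ queries and no more. Answering $\Omega(n^2)$ queries requires $\Omega(n^2)$ bits that remain secret. Our analyst uses succinct queries, forces any constant error below $1/2$, and runs in polynomial time with an NP oracle when the mechanism is efficient.
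\end{abstract}

\section{Introduction}

A sample gives reliable answers to questions that were chosen without looking at it. When the same sample serves a long investigation, each answer influences the next question, and the questions gradually come to depend on the sample. Empirical averages can then be far from the truth.

Dwork et al.~\cite{DFHPRR15} modelled this situation as a game, now called \emph{Adaptive Data Analysis (ADA)}. A mechanism receives $n$ independent samples from a distribution $\PP$ on a domain $\X$. An adversarial analyst asks queries $q:\X\to[0,1]$ one at a time, and each answer must be within $\eps$ of the mean of $q$ under $\PP$. For constant $\eps$ and large domains, adding noise lets the mechanism answer about $n^2$ queries~\cite{DFHPRR15,BNSSSU16}, and this is optimal~\cite{HU14,SU15}.

Cohen et al.~\cite{CKMSST26} proved that the noise cannot be dispensed with. On a domain of size $2^{O(n^2\log n)}$, every deterministic mechanism can be made to err by more than $0.1$, with probability $9/10$, within $O(n\log n)$ queries. If the mechanism has $b$ random bits, the bound becomes $O(n\log n+b)$, on a domain of size $2^{O(n^2\log n+nb)}$.

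Random bits help a mechanism in two ways. The analyst cannot predict them when it chooses a query, and it does not know them when it interprets the answer. The attack of~\cite{CKMSST26} treats every bit as a secret to be learned, so it does not distinguish these roles. Consider a mechanism that tosses one coin per query and announces the outcome with its answer. Over $k$ queries it uses $k$ bits, and the bound $O(n\log n+k)$ is vacuous. To our knowledge, nothing better than $O(n^2)$ was known for such mechanisms. Does ADA need only unpredictable coins, or does it need secret ones?

\subsection{Our Contributions}

We answer this question up to constant factors. A \emph{$(b,r)$-mechanism} has a private seed of $b$ bits. After receiving each query it also draws $r$ fresh public bits, which the analyst receives with the answer. Deterministic mechanisms are the case $b=r=0$. Throughout, let
\[
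H=n\log n+b,\qquad \kappa=\kappa(n,b,r)=\min\bigl\{2^rH,\ n\sqrt H,\ n^2\bigr\}.
\]

\paragraph{Main result: A barrier for any number of public coins.}

\begin{theorem}\label{thm:lower}
For all $\eps,\delta\in(0,1/2)$ there is a constant $C$ with the following property. For all integers $n\ge2$ and $b,r\ge0$ there is a domain $\X$ with $\log|\X|\le C\kappa\log n$ such that, for every $(b,r)$-mechanism with $n$ samples over $\X$, some distribution $\PP$ and analyst force an error greater than $\eps$ within $C\kappa$ Boolean queries, with probability at least $1-\delta$. The distribution is uniform on $\lceil 16/(1-2\eps)\rceil\, n$ points.
\end{theorem}

For $r=0$ and $\eps=\delta=0.1$ the support has $20n$ points, and we recover Theorems 1.2 and 1.4 of~\cite{CKMSST26} on smaller domains. In the deterministic case the domain has size $2^{O(n\log^2n)}$. The main content of Theorem~\ref{thm:lower} is the case $r>0$:
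\begin{itemize}
\item \textbf{Few public coins.} The $O(n\log n)$ barrier survives any constant number of public coins per query. Each further coin per query at most doubles $\kappa$.
\item \textbf{Unlimited public coins.} A mechanism without private bits fails after $O(n^{3/2}\sqrt{\log n})$ queries, however many coins it tosses.
\item \textbf{Secret bits are necessary.} Answering $k\gg n^{3/2}\sqrt{\log n}$ queries requires $b=\Omega(k^2/n^2)$, whatever $r$ is.
\end{itemize}

\paragraph{A matching mechanism.} All three terms of $\kappa$ are attained, including their logarithmic factors.

\begin{theorem}\label{thm:upper}
For all $\eps,\delta\in(0,1/2)$ there is a constant $c>0$ such that, for all integers $n\ge2$ and $b,r\ge0$ and every finite domain, some $(b,r)$-mechanism with $n$ samples is $(\eps,\delta)$-accurate for $\lfloor c\kappa\rfloor$ adaptive queries.
\end{theorem}

Thus, up to logarithmic factors, deterministic, public-coin and private-coin mechanisms support $n$, $n^{3/2}$ and $n^2$ queries, respectively.

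\paragraph{Extension to efficient analysts.} The queries in~\cite{CKMSST26} are random truth tables of exponential length. Ours have descriptions of polynomial length, and our analyst needs only approximate counting.

\begin{corollary}\label{cor:np}
Suppose that the mechanism's answer in each round is computed from its sample, its coins and the query descriptions by a given circuit of size at most $T$. Then the support and the analyst in Theorem~\ref{thm:lower} can be generated and run in randomized time $\mathrm{poly}(n,T)$ with an $\mathsf{NP}$ oracle. In particular, if $\mathsf{NP}\subseteq\mathsf{BPP}$, every polynomial-time deterministic mechanism fails after $O(n\log n)$ queries of a polynomial-time analyst that knows the support.
\end{corollary}

Observation 1.1 of~\cite{CKMSST26} uses pseudorandom generators to answer $\tilde\Omega(n^2)$ queries of efficient analysts deterministically. Corollary~\ref{cor:np} shows that some computational hardness is necessary for such a result.

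\begin{remark}
All our bounds treat $\eps$ and $\delta$ as constants. We do not optimize the dependence on them, and we do not claim that the domain size is optimal.
\end{remark}

\subsection{Technical Overview for Theorem~\ref{thm:lower}}

\subsubsection{Natural mechanisms with public coins}

Suppose first that $\PP$ is uniform on $N=O(n)$ points and that the mechanism is \emph{natural}: it sees only the values of a query on its sample. As in~\cite{CKMSST26}, the analyst tracks the sample--seed pairs that are consistent with the transcript. Their attack then finds a query that splits these pairs. With public coins there may be no such query, because the mechanism can round its answer at a threshold that it draws after the query arrives.

We instead ask random queries, as in fingerprinting attacks~\cite{HU14,SU15}, and measure progress in two ways. Suppose that a typical answer, rounded to one bit, has variance $v$ given the analyst's view and the current public coins.

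First, each answer reveals $\Omega(v)$ bits about the sample--seed pair, which has $O(H)$ bits of entropy. Hence $kv\lesssim H$.

Second, accuracy forces the answer to have covariance about $1/n$ with the event that a typical point is in the sample. The posterior probability of this event then moves by about $1/(n^2v)$ in mean square. A bounded martingale has bounded expected quadratic variation, so $k\lesssim n^2v$.

Multiplying the two inequalities gives $k\lesssim n\sqrt H$, and the second alone gives $k\lesssim n^2$. When $r$ is small the analyst has a better option. It guesses the next public coins and asks a splitting query for that guess. The guess is right with probability $2^{-r}$, which gives $k\lesssim 2^rH$.

\subsubsection{Lifting the attack to general mechanisms}

Give the $i$-th support point a random key $R_i\in\mathbb F_2^d$, and mask its query value by $\langle u,R_i\rangle$ for a fresh vector $u$. As explained in~\cite[Section 1.2.2]{CKMSST26}, encryption does not make the mechanism natural, since it can use the ciphertexts as coins. That paper overcomes the problem by coupling the responses of all samples that omit a given point.

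Our attacks need much less. They use only the \emph{average} and the \emph{majority} of the responses of the surviving samples that omit point $i$. These two functions depend on $R_i$ only through the transcript. By Parseval's identity, a fixed bounded function correlates with $\langle u,R_i\rangle$ for only polynomially many keys. A union bound over transcripts then suffices.

\subsubsection{Why the bound is tight}

The mechanism of Theorem~\ref{thm:upper} rounds empirical means to a publicly shifted grid. It tosses private coins only if the mean falls in a window of relative width $v\ge2^{-r}$ next to a grid point. This uses about $kv$ private bits and is stable while $k\lesssim n^2v$, matching both inequalities above. The order of the sample supplies $\Omega(n\log n)$ of the private bits.

\subsection{Other Related Works}

The closest work is~\cite{CKMSST26}. From it we take the set of surviving candidates, the hidden support, the search for a splitting query along a chain, and the focus on candidates that omit one point. Queries with a random bias and the removal of accused points come from fingerprinting codes and their use in ADA~\cite{Tardos03,HU14,SU15}. The $O(n^2)$ term of Theorem~\ref{thm:lower} is due to Steinke and Ullman~\cite{SU15}. Sequential accusation by likelihood appears in~\cite{Laarhoven15}. Our use of Parseval's identity is the list-size bound for the Hadamard code, familiar from the Goldreich--Levin theorem~\cite{GL89}. Dinur et al.~\cite{DSWZ23} used leakage-resilient encryption for space lower bounds in ADA.

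Our model resembles the white-box streaming model of Ajtai et al.~\cite{ABJSSWZ22}, in which the adversary sees all past coins. In differential privacy, the study of randomness complexity was initiated in~\cite{CSV25} and continued in~\cite{Ghentiyala25}. Kalinin and Pagh~\cite{KP26} save private bits by rounding a Gaussian mechanism to a publicly shifted grid, and Section~\ref{sec:upper} follows their design. We use bounded noise, as in~\cite{DK22}, to avoid logarithmic losses. Kalinin and Pagh also lower bound the private entropy of differentially private mechanisms. That bound does not apply here, because an accurate ADA mechanism need not be private.

With unrestricted randomness, Gribelyuk et al.~\cite{GLLMWYZ26} recently determined the dependence on the accuracy up to logarithmic factors. For small domains, see~\cite{DFHPRR15b,LT25}.

\section{Preliminaries}

Domains are finite and $\log$ has base $2$. For a query $q:\X\to[0,1]$, we write $q(\PP)$ for its mean under $\PP$ and $q(S)$ for its average on a sample $S$. Total variation distance is denoted by $\TV$. Asymptotic notation hides factors that depend only on $\eps$ and $\delta$. Note that $n\log n\le\kappa\le n^2$.

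\begin{definition}[$(b,r)$-mechanism]
A $(b,r)$-mechanism holds a sample $S\in\X^n$ and an independent uniform seed $\sigma\in\{0,1\}^b$. Round $j$ proceeds as follows.
\begin{enumerate}
\item The analyst sends a query $q_j$.
\item A fresh uniform string $\rho_j\in\{0,1\}^r$ is drawn.
\item The mechanism computes $a_j\in\mathbb R$ as a fixed function of $(S,\sigma,q_1,\rho_1,\dots,q_j,\rho_j)$, and the analyst receives $(a_j,\rho_j)$.
\end{enumerate}
The mechanism sees the entire query and may be computationally unbounded.
\end{definition}

\begin{definition}[Accuracy]
A mechanism is $(\eps,\delta)$-accurate for $k$ queries if, for every distribution $\PP$ and every analyst, $\Pr[\max_{j\le k}|a_j-q_j(\PP)|>\eps]\le\delta$ when $S\sim\PP^n$.
\end{definition}

\section{The Analyst}\label{sec:analyst}

Our two attacks share a template, which has $k$ rounds and considers $L$ possible queries in each round. We choose $k$ and $L$ in Section~\ref{sec:lower}. Set
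\[
\gamma=\tfrac12-\eps,\qquad K=\lceil 8/\gamma\rceil,\qquad N=Kn,\qquad \eta=\frac{\delta}{8K},\qquad \tau=\frac1{2N},
\]
and let $d$ be the least integer with
\begin{equation}\label{eq:d}
2^d\ \ge\ \frac{4N}{\delta}\cdot k(k+1)^N(4L)^k\cdot\frac{2^N}{\tau^2}.
\end{equation}

\subsection{The distribution and the queries}

Let $\X=[N]\times\mathbb F_2^d$, and fix a $(b,r)$-mechanism over $\X$. Draw independent uniform keys $R_1,\dots,R_N\in\mathbb F_2^d$, and let $\PP$ be uniform on the points $(i,R_i)$. The analyst knows $R=(R_1,\dots,R_N)$.

For $u\in\mathbb F_2^d$ and $c\in\{0,1\}^N$, define the Boolean query $q_{u,c}(i,x)=c_i\oplus\langle u,x\rangle$. For $V\subseteq[N]$, let
\[
\Enc(V,u)=q_{u,c},\qquad\text{where } c_i=\one\{i\in V\}\oplus\langle u,R_i\rangle .
\]
This query equals $\one\{i\in V\}$ at $(i,R_i)$, so its mean is $|V|/N$.

The analyst keeps only the bit $y_j=\one\{a_j\ge1/2\}$ of each answer. Call a query $q$ \emph{low} if $q(\PP)<\gamma$, and \emph{high} if $q(\PP)\ge1-\gamma$. The bit $1$ is \emph{wrong} for a low query, and the bit $0$ is wrong for a high query. Let $\Wrong_j$ be the event that $y_j$ is wrong for $q_j$. On this event $|a_j-q_j(\PP)|>\eps$.

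A \emph{probe} is a random pair $(B,u)$. The size of $B$ is uniform in $\{0,\dots,N\}$, the set $B$ is a uniform subset of $[N]$ of that size, and $u\in\mathbb F_2^d$ is uniform and independent of $B$. Given a set $A\subseteq[N]$ of \emph{accused} indices, the query of the probe is $\Enc(B\setminus A,u)$. Since $4n/N<\gamma$,
\begin{equation}\label{eq:lowhigh}
\text{if $|A|\le2n$, this query is low when $|B|\le 2n$ and high when $|B|\ge N-2n$.}
\end{equation}

\subsection{Surviving candidates and accusations}

A \emph{candidate} is a pair $(s,\sigma)\in[N]^n\times\{0,1\}^b$. It represents the sample $((s_t,R_{s_t}))_{t\le n}$ and the seed $\sigma$. It \emph{contains} $i$ if $i$ occurs in $s$, and \emph{omits} $i$ otherwise. The true candidate $W$ is uniform and independent of $R$. The number of candidates is $2^{H'}$, where
\[
H'=n\log N+b=O(H).
\]

The \emph{record} before round $j$ is $(q_t,\rho_t,y_t)_{t<j}$. Let $\W_j$ be the set of \emph{survivors}: the candidates on which the mechanism, given the queries and public coins of this record, returns its bits. Define:
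\begin{itemize}
\item $\mu_{i,j}$, the fraction of $\W_j$ that contains $i$;
\item $p_j(q,\rho)$, the fraction of $\W_j$ that would return the bit $1$ in round $j$ on query $q$ and coins $\rho$;
\item $p_j^{-i}(q,\rho)$, the same fraction among the survivors that omit $i$ (zero if there are none).
\end{itemize}
We abbreviate $\bar p_j=p_j(q_j,\rho_j)$ and $\bar p_j^{\,-i}=p_j^{-i}(q_j,\rho_j)$.

\paragraph{The template.} Start with $A_0=\emptyset$. In each round $j=1,\dots,k$, whether or not an error has already occurred, the analyst does the following.
\begin{enumerate}
\item It forms $A_j$ by adding to $A_{j-1}$ every $i$ with $\mu_{i,j}>1-\eta$. It may also add indices with $1-2\eta\le\mu_{i,j}\le1-\eta$, but no others.
\item It draws $L$ fresh independent probes, selects one of them, say $(B,u)$, and sends $q_j=\Enc(B\setminus A_j,u)$.
\end{enumerate}
Its choices may depend on $R$, the record, the probes drawn so far, and an independent auxiliary random string $\omega$. The slack in step 1 and the string $\omega$ are needed only for Corollary~\ref{cor:np}.

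Let $\F_j$ be the view before round $j$. It consists of $R$, $\omega$, the record and the earlier probes, and it determines $\W_j$ and $A_j$. Let $\G_j$ consist of $\F_j$, the probes of round $j$, and $\rho_j$. Then $\F_{j+1}$ consists of $\G_j$ and $y_j$.

The candidate $W$ is independent of $R$, $\omega$, all probes and all public coins. Once these are fixed, the values of $W$ that lead to given bits $y_1,\dots,y_{j-1}$ are exactly the corresponding survivors. Hence, given either $\F_j$ or $\G_j$, the candidate $W$ is uniform on $\W_j$. In particular, $\bar p_j=\E[y_j\mid\G_j]$.

\begin{lemma}[Budgets]\label{lem:budgets}
Every analyst that follows the template satisfies the following.
\begin{enumerate}
\item[(a)] $\sum_{j=1}^k\E(y_j-\bar p_j)^2\le\min\{k,H'\}$.
\item[(b)] $\sum_{j=1}^k\E(\mu_{i,j+1}-\mu_{i,j})^2\le1$ for every $i\in[N]$.
\item[(c)] $\Pr[|A_k|>2n]\le\delta/4$.
\end{enumerate}
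\end{lemma}

\begin{proof}
(a) The bound $k$ is trivial. Given $\G_j$, the expectation of $\log|\W_j|-\log|\W_{j+1}|$ is the binary entropy of $\bar p_j$. This is at least $\bar p_j(1-\bar p_j)=\E[(y_j-\bar p_j)^2\mid\G_j]$. Sum over $j$, using $\log|\W_1|=H'$ and $|\W_{k+1}|\ge1$.

(b) The sequence $\mu_{i,j}=\Pr[W\text{ contains }i\mid\F_j]$ is a martingale with values in $[0,1]$, and martingale increments are orthogonal.

(c) The event that $i$ is first accused in round $j$ is determined by $\F_j$. On this event, $W$ omits $i$ with conditional probability at most $2\eta$. So the expected number of accused indices that $W$ omits is at most $2\eta N=\delta n/4$. If $|A_k|>2n$, there are more than $n$ such indices. Apply Markov's inequality.
\end{proof}

\subsection{Hiding one coordinate}

Define two functions of a query:
\[
f_{i,j}(q)=\E_\rho\, p_j^{-i}(q,\rho),\qquad g_{i,j}(q)=\one\{p_j^{-i}(q,0^r)\ge1/2\}.
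\]
Call round $j$ \emph{hiding} if for all $i\in[N]$, all $V\subseteq[N]\setminus\{i\}$ and both $\varphi\in\{f_{i,j},g_{i,j}\}$,
\begin{equation}\label{eq:hiding}
\bigl|\E_u\,\varphi(\Enc(V\cup\{i\},u))-\E_u\,\varphi(\Enc(V,u))\bigr|\le\tau .
\end{equation}
The expectations are over a uniform $u$ only, with the keys and the record held fixed. Thus $\F_j$ determines whether round $j$ is hiding.

\begin{lemma}[Hiding]\label{lem:hiding}
With probability at least $1-\delta/4$, all $k$ rounds are hiding.
\end{lemma}

\begin{proof}
Fix $i$. Condition on the other keys $R_{-i}$ and on the probes and public coins of all rounds. The key $R_i$ remains uniform.

\emph{There are few possible records.} Whatever $R_i$, $W$ and $\omega$ are, the record before a round can be reconstructed from:
\begin{itemize}
\item its length;
\item for each index, the round in which it was accused, if any;
\item for each earlier round, which probe was selected, the answer bit, and the bit $c_i$ of the query $q_{u,c}$ that was sent.
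\end{itemize}
Indeed, the other bits of $c$ are determined by the probe, the accused set and $R_{-i}$. So the record belongs to a list $\mathcal T$ of at most $k(k+1)^N(4L)^k$ records, and this list does not depend on $R_i$.

\emph{Each record excludes few keys.} Fix a record in $\mathcal T$. A candidate that omits $i$ represents a sample that does not involve $R_i$. Whether it survives, and how it responds to any further $(q,\rho)$, are therefore determined by the record and $R_{-i}$. Hence the record determines $f_{i,j}$ and $g_{i,j}$ without reference to $R_i$.

Let $\varphi$ be one of these functions, and fix $V\subseteq[N]\setminus\{i\}$. For $z\in\{0,1\}$, let $q^{u,z}$ be the query $q_{u,c}$ with $c_i=z$ and $c_{i'}=\one\{i'\in V\}\oplus\langle u,R_{i'}\rangle$ for $i'\ne i$. The function
\[
\Delta(u)=\varphi(q^{u,1})-\varphi(q^{u,0})\in[-1,1]
\]
does not depend on $R_i$. The difference in~\eqref{eq:hiding} equals
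\[
\E_u\bigl[\Delta(u)(-1)^{\langle u,R_i\rangle}\bigr]=\widehat\Delta(R_i).
\]
Parseval's identity gives $\sum_x\widehat\Delta(x)^2=\E_u\Delta(u)^2\le1$. So at most $\tau^{-2}$ keys $x$ satisfy $|\widehat\Delta(x)|>\tau$.

There are $2^N$ choices of $(V,\varphi)$. Thus~\eqref{eq:hiding} holds for the index $i$ in every round, unless $R_i$ lies in a fixed set of at most $|\mathcal T|2^N\tau^{-2}$ keys. By~\eqref{eq:d}, this has probability at most $\delta/(4N)$. A union bound over $i$ finishes the proof.
\end{proof}

\section{A Lower Bound with Public Coins}\label{sec:lower}

Let $\Live_j$ be the event that round $j$ is hiding, $|A_j|\le2n$, and no earlier bit was wrong. This event is determined by $\F_j$. Let $\Lambda=\sum_{j\le k}\Pr[\Live_j]$ be the expected number of live rounds.

If no bit is wrong, all rounds are hiding and $|A_k|\le2n$, then all $k$ rounds are live. Lemma~\ref{lem:budgets}(c), Lemma~\ref{lem:hiding} and Markov's inequality therefore give
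\begin{equation}\label{eq:survive}
\Pr[\text{no bit is wrong}]\le\frac\delta2+\frac\Lambda k .
\end{equation}
Also, the events $\Live_j\cap\Wrong_j$ are disjoint, so
\begin{equation}\label{eq:once}
\sum_{j=1}^k\Pr[\Live_j\cap\Wrong_j]\le1 .
\end{equation}
It remains to bound $\Lambda$, which we do for two analysts.

\subsection{Any number of public coins}

The first analyst takes $L=1$, so it sends the query of a single random probe.

\begin{lemma}\label{lem:correlation}
Let $L=1$. On the event $\Live_j$,
\[
\E\Bigl[\one\{\Wrong_j\}+2\sum_{i\notin A_j}\bigl|\bar p_j-\bar p_j^{\,-i}\bigr|\ \Big|\ \F_j\Bigr]\ge\frac1{4K}.
\]
\end{lemma}

\begin{proof}
Condition on $\F_j$ and drop the subscript $j$. For $B\subseteq[N]$, write $q_B^u=\Enc(B\setminus A,u)$, and put
\[
\Phi(B)=\E_{u,\rho}\,p(q_B^u,\rho),\qquad
e_i(B)=\one\{i\notin A\}\cdot\E_{u,\rho}\bigl|p(q_B^u,\rho)-p^{-i}(q_B^u,\rho)\bigr| .
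\]
For every $i\notin B$,
\begin{equation}\label{eq:edge}
\Phi(B\cup\{i\})-\Phi(B)\le e_i(B)+e_i(B\cup\{i\})+\tau .
\end{equation}
If $i\in A$, the left side is zero. Otherwise, replace $p$ by $p^{-i}$ in both terms on the left, and apply~\eqref{eq:hiding} to $f_{i,j}$ with $V=B\setminus A$.

Let $\Phi_\ell$ and $\bar e_\ell$ be the averages of $\Phi(B)$ and $\sum_ie_i(B)$ over the sets of size $\ell$. Choose a uniform set $B$ of size $\ell<N$ and a uniform index $i\notin B$. Then $B\cup\{i\}$ is a uniform set of size $\ell+1$, and $i$ is uniform within it. Averaging~\eqref{eq:edge} gives
\[
\Phi_{\ell+1}-\Phi_\ell\le\frac{\bar e_\ell}{N-\ell}+\frac{\bar e_{\ell+1}}{\ell+1}+\tau .
\]
Fix $t\in\{n,\dots,2n-1\}$ and sum over $t\le\ell<N-t$. All denominators are at least $n$, and $N\tau=1/2$, so
\[
\Phi_{N-t}-\Phi_t\le\frac2n\sum_{\ell=0}^N\bar e_\ell+\frac12 .
\]

Let $\beta_\ell$ be the probability of a wrong bit, given that the probe has $|B|=\ell$. By~\eqref{eq:lowhigh}, $\Phi_t=\beta_t$ and $\Phi_{N-t}=1-\beta_{N-t}$. Substitute these values and average over the $n$ choices of $t$. The $2n$ levels $t$ and $N-t$ are distinct, so
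\[
\frac12\le\frac1n\sum_{\ell=0}^N(\beta_\ell+2\bar e_\ell).
\]
The expectation in the lemma is $\frac1{N+1}\sum_\ell(\beta_\ell+2\bar e_\ell)$, which is at least $\frac n{2(N+1)}\ge\frac1{4K}$.
\end{proof}

The next step combines the two budgets of Lemma~\ref{lem:budgets}.

\begin{proposition}\label{prop:many}
For $L=1$ and every $r$, we have $\Lambda\le\frac{12KN}{\eta}\sqrt{\min\{k,H'\}}$.
\end{proposition}

\begin{proof}
Let $I_i$ indicate that $W$ contains $i$. Given $\G_j$, the variable $y_j-\bar p_j$ has mean zero, and $(y_j-\bar p_j)(1-I_i)$ has mean $(1-\mu_{i,j})(\bar p_j^{\,-i}-\bar p_j)$. Therefore
\begin{align*}
(1-\mu_{i,j})\bigl(\bar p_j-\bar p_j^{\,-i}\bigr)
&=\E\bigl[(y_j-\bar p_j)I_i\mid\G_j\bigr]\\
&=\E\bigl[(y_j-\bar p_j)\mu_{i,j+1}\mid\G_j\bigr]&&\text{conditioning on $\F_{j+1}$}\\
&=\E\bigl[(y_j-\bar p_j)(\mu_{i,j+1}-\mu_{i,j})\mid\G_j\bigr]&&\text{$\G_j$ determines $\mu_{i,j}$.}
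\end{align*}
If $i\notin A_j$, then $1-\mu_{i,j}\ge\eta$. Hence, for each $i$,
\begin{align*}
\sum_{j=1}^k\E\Bigl[\one\{i\notin A_j\}\bigl|\bar p_j-\bar p_j^{\,-i}\bigr|\Bigr]
&\le\frac1\eta\sum_{j=1}^k\E\bigl[|y_j-\bar p_j|\cdot|\mu_{i,j+1}-\mu_{i,j}|\bigr]\\
&\le\frac1\eta\sqrt{\min\{k,H'\}},
\end{align*}
by the Cauchy--Schwarz inequality and parts (a) and (b) of Lemma~\ref{lem:budgets}. Multiply the inequality of Lemma~\ref{lem:correlation} by $\one\{\Live_j\}$, take expectations, and sum over $j$. Using~\eqref{eq:once},
\[
\frac\Lambda{4K}\le1+\frac{2N}\eta\sqrt{\min\{k,H'\}}\le\frac{3N}\eta\sqrt{\min\{k,H'\}}.\qedhere
\]
\end{proof}

\subsection{Few public coins}

The second analyst bets that the next public coins will be $0^r$. Define the \emph{gain} of a query $q$ in round $j$ as
\[
p_j(q,0^r)\bigl(1-p_j(q,0^r)\bigr)+\bigl(\text{fraction of $\W_j$ whose bit on $(q,0^r)$ is wrong for $q$}\bigr).
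\]
The analyst takes $L=4(N+1)$, and selects a probe whose query has at least half the largest gain among the $L$ probes.

\begin{proposition}\label{prop:few}
For this analyst, $\Lambda\le16\cdot2^r(H'+1)/\eta$.
\end{proposition}

\begin{proof}
Condition on $\F_j$ and suppose that $\Live_j$ holds. Call a query \emph{useful} if its gain is at least $\eta/4$. Let $G(q)=\one\{p_j(q,0^r)\ge1/2\}$ be the majority bit.

Suppose that $q$ is not useful. Then $G(q)$ is not wrong for $q$, since otherwise the gain would be at least $1/2$. Moreover, less than an $\eta/2$ fraction of the survivors disagree with $G(q)$. For $i\notin A_j$, at least an $\eta$ fraction of the survivors omit $i$, so a strict majority of these agree with $G(q)$. Thus
\begin{equation}\label{eq:majority}
G(q)=g_{i,j}(q)\qquad\text{whenever $q$ is not useful and $i\notin A_j$.}
\end{equation}

Fix a chain $B_0\subset\dots\subset B_N$ of subsets of $[N]$ with $|B_\ell|=\ell$. For a uniform $u$, let $\Psi_\ell$ be the expectation of $G(\Enc(B_\ell\setminus A_j,u))$, and let $\nu_\ell$ be the probability that this query is useful. By~\eqref{eq:lowhigh},
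\[
\Psi_0\le\nu_0\qquad\text{and}\qquad\Psi_N\ge1-\nu_N .
\]
For every $\ell<N$ we also have
\[
\Psi_{\ell+1}-\Psi_\ell\le\nu_\ell+\nu_{\ell+1}+\tau .
\]
If the index $i$ added at this step is accused, the left side is zero. Otherwise, use~\eqref{eq:majority} to replace $G$ by $g_{i,j}$, and apply~\eqref{eq:hiding}. Adding these inequalities gives $1\le2\sum_\ell\nu_\ell+N\tau$, so $\sum_\ell\nu_\ell\ge1/4$.

Averaging over all chains shows that a random probe has a useful query with probability at least $1/(4(N+1))=1/L$. So one of the $L$ probes has a useful query with probability at least $1-1/e>1/2$. The selected query therefore has expected gain at least $\eta/16$.

The event $\rho_j=0^r$ has probability $2^{-r}$, independently of the view, the probes and $W$. Hence, on $\Live_j$,
\[
\E\bigl[(y_j-\bar p_j)^2+\one\{\Wrong_j\}\mid\F_j\bigr]\ge2^{-r}\eta/16 .
\]
Multiply by $\one\{\Live_j\}$, take expectations, and sum over $j$. Lemma~\ref{lem:budgets}(a) and~\eqref{eq:once} give $2^{-r}\eta\Lambda/16\le H'+1$.
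\end{proof}

\subsection{Choosing the parameters and fixing the keys}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $D=48KN/(\eta\delta)=O(n)$, and set
\[
k_1=\bigl\lceil\min\{D\sqrt{H'},D^2\}\bigr\rceil,\qquad
k_2=\bigl\lceil64\cdot2^r(H'+1)/(\eta\delta)\bigr\rceil .
\]
With $k=k_1$ we have $k\ge D\sqrt{\min\{k,H'\}}$, so Proposition~\ref{prop:many} gives $\Lambda\le\delta k/4$ for the first analyst. With $k=k_2$, Proposition~\ref{prop:few} gives the same bound for the second analyst. Use whichever needs fewer rounds. Then $k=\min\{k_1,k_2\}=O(\kappa)$.

By~\eqref{eq:survive}, an error greater than $\eps$ occurs with probability at least $1-3\delta/4$. This probability includes the choice of $R$, so some fixed $R$ achieves it. That $R$ defines $\PP$.

The values of $k$, $L$ and $d$ do not depend on the mechanism. Since $L=O(n)$, $N=O(\kappa)$ and $k=O(n^2)$, equation~\eqref{eq:d} gives
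\[
\log|\X|=d+\log N=O\bigl(k\log(4L)+N\log(k+1)\bigr)=O(\kappa\log n).\qedhere
\]
\end{proof}

\subsection{An efficient analyst, proof of Corollary~\ref{cor:np}}

We use approximate counting~\cite{Stockmeyer83,JVV86}. Given a Boolean circuit $Q$ and $\zeta,\beta\in(0,1)$, a randomized algorithm with an $\mathsf{NP}$ oracle estimates the number of satisfying assignments of $Q$ within a factor $1\pm\zeta$, with probability at least $1-\beta$, in time $\mathrm{poly}(|Q|,1/\zeta,\log(1/\beta))$.

\begin{proof}[Proof of Corollary~\ref{cor:np}]
Leave $R$ random. The keys and the query descriptions $(u,c)$ have length $\mathrm{poly}(n)$. Each of $\mu_{i,j}$, $p_j(q,0^r)$ and $1-p_j(q,0^r)$ is a ratio of the sizes of two sets of candidates, and both sets are recognized by circuits of size $\mathrm{poly}(n,T)$. The second term of the gain is $p_j(q,0^r)$, $1-p_j(q,0^r)$ or $0$, according to whether $q$ is low, high or neither.

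So the analyst can estimate each $\mu_{i,j}$ within $\pm\eta/2$ and each gain within a factor $1\pm1/3$, with total failure probability at most $\delta/4$. It accuses $i$ when the estimate of $\mu_{i,j}$ exceeds $1-3\eta/2$, and it selects the probe of largest estimated gain. The estimates use fresh segments of $\omega$.

Compare this analyst with one that replaces every failed estimate by the exact value. The latter follows the template and the selection rule, so it succeeds with probability at least $1-3\delta/4$. The two differ with probability at most $\delta/4$. Finally, if $\mathsf{NP}\subseteq\mathsf{BPP}$, the oracle can be simulated with exponentially small error.
\end{proof}

\section{A Matching Mechanism}\label{sec:upper}

\subsection{Rounding to a publicly shifted grid}

\begin{proposition}\label{prop:round}
Let $\alpha=\eps\delta/12$. Let $m,k,b'\ge1$ and $t\ge0$ be integers with
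\[
k\le\min\bigl\{\alpha^4m^22^{-t}/4,\ \ \delta b'2^t/8\bigr\}.
\]
Then some $(b',t)$-mechanism with $m$ samples is $(\eps,\delta/2)$-accurate for $k$ queries.
\end{proposition}

\begin{proof}
Let $\lambda=2^{-t}$. For a real number $z$ with fractional part $\{z\}$, define a random integer $Y(z)$ as follows. If $\{z\}\ge\lambda$, then $Y(z)=\lfloor z\rfloor$. If $\{z\}<\lambda$, then
\[
Y(z)=\begin{cases}\lfloor z\rfloor&\text{with probability }\sin^2\bigl(\pi\{z\}/(2\lambda)\bigr),\\ \lfloor z\rfloor-1&\text{otherwise.}\end{cases}
\]
In round $j$, the mechanism reads $\rho_j$ as a uniform shift $\theta_j\in\{0,\lambda,\dots,1-\lambda\}$ and answers
\[
a_j=\alpha\,Y\bigl(q_j(S)/\alpha+\theta_j\bigr).
\]
Always $|a_j-q_j(S)|\le2\alpha$. For every fixed $z$ and a uniform shift $\theta$,
\begin{equation}\label{eq:window}
\Pr_\theta\bigl[\{z+\theta\}<\lambda\bigr]=\lambda .
\end{equation}
We first give the mechanism an infinite private tape, and truncate it at the end. By fixing the analyst's coins, we may assume that the analyst is deterministic.

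\paragraph{Private bits.} To toss a coin of given bias, read the tape until a bit differs from the corresponding binary digit of the bias, and output that digit (see~\cite{KY76}). This is exact and reads two bits in expectation. The query is chosen before the shift, so by~\eqref{eq:window} a round needs a toss with probability $\lambda$. The expected number of bits read is thus $2k\lambda\le\delta b'/4$. More than $b'$ bits are read with probability at most $\delta/4$.

\paragraph{Stability.} Let $\psi(z)=\bigl(\sqrt{\Pr[Y(z)=y]}\bigr)_{y\in\mathbb Z}$. This is a continuous, piecewise smooth curve of unit vectors. Its speed is $\pi/(2\lambda)$ where $0<\{z\}<\lambda$, and zero where $\{z\}>\lambda$. For $z\le z'$, the Cauchy--Schwarz inequality and~\eqref{eq:window} give
\[
\E_\theta\|\psi(z'+\theta)-\psi(z+\theta)\|_2^2
\le(z'-z)\int_z^{z'}\E_\theta\|\psi'(x+\theta)\|_2^2\,dx
=\frac{\pi^2(z'-z)^2}{4\lambda}.
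\]

The \emph{affinity} of two discrete distributions $P,P'$ is $\sum_x\sqrt{P(x)P'(x)}$. If it is at least $1-\zeta$, then $\TV(P,P')\le\sqrt{2\zeta}$, again by Cauchy--Schwarz.

Let $S$ and $S'$ differ in one entry. After any common transcript the analyst asks the same query $q$, and $|q(S)-q(S')|/\alpha\le1/(\alpha m)$. For unit vectors we have $\langle\psi_1,\psi_2\rangle=1-\frac12\|\psi_1-\psi_2\|_2^2$. So the two conditional laws of $(\rho_j,a_j)$ have affinity at least $1-\xi$, where
\[
\xi=\frac{\pi^2}{8\lambda\alpha^2m^2},\qquad\text{and}\qquad 2k\xi\le\frac{\pi^2\alpha^2}{16}\le\alpha^2 .
\]
Summing out the rounds from last to first shows that the laws of the two full transcripts, public coins included, have affinity at least $(1-\xi)^k\ge1-k\xi$. Their total variation distance is therefore at most $\alpha$.

\paragraph{Generalization.} We use the monitor argument of~\cite{BNSSSU16}. Given a transcript, take the first round $j$ that maximizes $|a_j-q_j(\PP)|$. Let $q^*=q_j$ if $a_j\ge q_j(\PP)$, and $q^*=1-q_j$ otherwise. Then $q^*$ is a function of the transcript, and
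\[
\max_j|a_j-q_j(\PP)|\le2\alpha+q^*(S)-q^*(\PP).
\]
Write $S=(x_1,\dots,x_m)$. Let $S'$ be obtained by replacing $x_i$ with an independent draw from $\PP$, and let $q'$ be the query selected in the same way from a run on $S'$. Stability, applied conditionally on $(S,S')$, gives $\E\,q^*(x_i)\le\E\,q'(x_i)+\alpha$. The query $q'$ is independent of $x_i$ and has the same law as $q^*$, so $\E\,q'(x_i)=\E\,q^*(\PP)$.

Averaging over $i$, the expected maximum error is at most $3\alpha$. It exceeds $\eps$ with probability at most $3\alpha/\eps=\delta/4$.

Finally, cut the tape to $b'$ bits, and answer $0$ whenever it has run out. This changes the interaction with probability at most $\delta/4$.
\end{proof}

\subsection{Completing the proof of Theorem~\ref{thm:upper}}

The remaining $\Omega(n\log n)$ private bits come from the sample. Either the order of the sample contains that much randomness, or the sample already describes the distribution well. A similar dichotomy, yielding $\sqrt n$ bits, appears in~\cite[Appendix A]{CKMSST26}. We prove the following lemma in Appendix~\ref{app:extract}.

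\begin{lemma}\label{lem:extract}
Let $m$ be sufficiently large in terms of $\eps$ and $\delta$, and let $b_0=\lfloor(\eps/16)\,m\log m\rfloor$. There is a set of \emph{rich} samples in $\X^m$, and a map $\mathrm{Ext}$ from rich samples to $\{0,1\}^{b_0}$, such that the following hold for every $\PP$ and $S\sim\PP^m$.
\begin{enumerate}
\item[(a)] Conditioned on $S$ being rich, $\mathrm{Ext}(S)$ is within total variation distance $\delta/4$ of uniform.
\item[(b)] The probability that $S$ is not rich and $\sup_q|q(S)-q(\PP)|>\eps$ is at most $\delta/4$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Since $\kappa\le n^2$, by decreasing $c$ we may assume that $n$ is large. Let $m=\lfloor n/2\rfloor$ and $b'=b+b_0=\Omega(H)$. We first choose $t\le r$ so that
\begin{equation}\label{eq:t}
\min\{m^22^{-t},\,b'2^t\}\ge\tfrac12\min\bigl\{2^rb',\ m\sqrt{b'},\ m^2\bigr\}=\Omega(\kappa).
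\end{equation}
If $b'\ge m^2$, take $t=0$. Otherwise take $t=\min\{r,\lfloor\log(m/\sqrt{b'})\rfloor\}$. In that case $m^22^{-t}\ge m\sqrt{b'}$ and $b'2^t\ge\min\{2^rb',m\sqrt{b'}/2\}$, which proves~\eqref{eq:t}. Hence Proposition~\ref{prop:round} applies with $k=\lfloor c\kappa\rfloor$ for a small enough $c$, unless $k=0$, when there is nothing to prove.

Let $S^1$ be the first $m$ sample points and $S^2$ the next $m$. If $S^1$ is not rich, answer every query $q$ with $q(S^1)$. If $S^1$ is rich, run the mechanism of Proposition~\ref{prop:round} on $S^2$, using the seed $(\sigma,\mathrm{Ext}(S^1))$ and the first $t$ public bits of each round. The unused public bits can be regarded as coins of the analyst.

By Lemma~\ref{lem:extract}(b), the first case contributes at most $\delta/4$ to the failure probability. In the second case, the seed is independent of $S^2$ and within distance $\delta/4$ of uniform. So this case contributes at most $\delta/4+\delta/2$.
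\end{proof}

\appendix
\section{Extracting private bits from the sample}\label{app:extract}

\begin{proof}[Proof of Lemma~\ref{lem:extract}]
We rank the sample among its rearrangements, following Elias~\cite{Elias72}. Let $m_x$ be the multiplicity of $x$ in $S$, and let $Z=m!/\prod_xm_x!$ be the number of distinct rearrangements of $S$. Call $S$ rich if $Z\ge m^{\eps m/8}$. Fix an order on $\X$, and let $\mathrm{Ext}(S)$ be the lexicographic rank of $S$ among its rearrangements, reduced modulo $2^{b_0}$.

\paragraph{Rich samples.} Richness depends only on the multiplicities. Given the multiplicities, the rank is uniform on $Z$ consecutive integers. Its residue is therefore within distance $2^{b_0}/Z\le m^{-\eps m/16}$ of uniform. This is at most $\delta/4$ for large $m$, proving (a).

\paragraph{Other samples.} The inequalities $m!\ge(m/e)^m$ and $m_x!\le m_x^{m_x}$ give
\[
\sum_{x:\,m_x>0}m_x\ln(m/m_x)\le\ln Z+m .
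\]
Let $\widehat\PP$ be the empirical distribution of $S$. Each point with $0<m_x\le\sqrt m$ contributes at least $\frac12m_x\ln m$ to the sum. So if $S$ is not rich, these points have total mass at most $\eps/4+2/\ln m$ under $\widehat\PP$. This is at most $\eps/2$ for large $m$. There are at most $\sqrt m$ points with $m_x>\sqrt m$, so by the Cauchy--Schwarz inequality,
\[
\sup_q|q(S)-q(\PP)|=\sum_x\max\{\widehat\PP(x)-\PP(x),0\}\le\frac\eps2+m^{1/4}\|\widehat\PP-\PP\|_2 .
\]
Finally, $\E\|\widehat\PP-\PP\|_2^2=\frac1m\sum_x\PP(x)(1-\PP(x))\le1/m$. By Markov's inequality, the last term exceeds $\eps/2$ with probability at most $4/(\eps^2\sqrt m)$. This is at most $\delta/4$ for large $m$, proving (b).
\end{proof}

\end{document}
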